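# ONE GAUSSIAN SUFFICES: THE PRICE OF LINEARITY FOR OBSERVATION-EQUIVALENT PATHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic regret for online least squares can be bounded in terms of $P_T^{\mathrm{obs}}$, the length of the shortest parameter path that reproduces the comparator's predictions. That path solves a nonsmooth convex program. We ask how much longer it must be if it has to depend linearly on the predictions, as a Gaussian posterior mean does. Over all horizons, the worst-case factor is $\Theta(d)$. For every feature sequence in $\mathbb R^d$, a single Kalman filter, with process noise chosen from the features alone, stays within a factor $2+\min\{2\pi d,\sqrt{2d\log(2eT)}\}$ of the shortest path from the reference point. The proof rests on a size-independent entrywise inequality for matrices with low-rank corners. A lower bound matches this factor up to a constant at long horizons, and up to $\sqrt{\log d}$ whenever $T\ge d^{18}$. It holds for offline rules and extends to all Lipschitz selections of a path. If features arrive online, a ratio $O(d^{5/2}\log^3(dT))$ remains achievable, but the lower bound grows by $\sqrt d$. As a by-product, transport cost on a graph of pathwidth $k$ embeds linearly into $\ell_1$ with distortion $4\pi k+2$.

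## 1 INTRODUCTION

A drifting regression model is seen only through its predictions. Each round exposes one number $p_t=a_t^\top u_t$, so many parameter paths explain the same stream. Dynamic regret is usually measured against the path length $P_T=\sum_{t\ge2}\|u_t-u_{t-1}\|$ (Zinkevich, 2003). Anonymous (2026) observed that their fast rate depends only on the shortest path with the same predictions, whose length they call $P_T^{\mathrm{obs}}$.

That work contains two objects of different kinds. Its learner is assembled from Gaussian components, whose means are affine in the labels. Its benchmark is a total-variation minimizer, which depends nonlinearly on the predictions. We ask whether an object of the first kind can replace the second: **is there a linear map from predictions to paths whose output is always nearly shortest?**

The obvious candidate fails. Projecting onto each new hyperplane is linear, but its ratio is unbounded already in the plane (§6). General Banach-space theory gives a linear map with ratio $\sqrt T$ (Kadec & Snobar, 1971). Convex body chasing gives ratio $d$ by a nonlinear rule (Sellke, 2020).

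We show that one Gaussian achieves ratio $O(d)$. The analysis has two steps. First, the past affects a Kalman filter only through a $d$-dimensional error. Together with Hilbert's inequality, this bounds the movement caused by an average comparator jump. Second, a fixed-point argument finds process noise for which the same bound holds for every jump. Table 1 places the results among known guarantees. The contributions are:

- We prove the upper bound for a single Kalman filter. Its ratio is independent of the horizon and of the number of regression outputs.
- We extend the argument to every subspace of bounded width. This yields a purely multiplicative bound in $P_T^{\mathrm{obs}}$ and the result for pathwidth.
- We prove a matching lower bound. We also show that linear rules pay a further polynomial factor when features are not known in advance. Our upper and lower bounds for that last case do not match.

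Table 1: Path length relative to the shortest equivalent path. Here $L=\min\{d,\log T/\log d\}$, and the lower bounds assume $T\ge d^{18}$.

| Method | Linear | Features | Ratio |
|---|---|---|---|
| Kadec & Snobar (1971) | yes | in advance | $\sqrt T$ |
| Sellke (2020) | no | online | $\min\{d,O(\sqrt{d\log T})\}$ |
| Theorems 1 and 4 | yes | in advance | $O(\min\{d,\sqrt{d\log T}\})$ and $\Omega(\sqrt{dL})$ |
| Theorems 3 and 4 | yes | online | $O(d^{5/2}\log^3(dT))$ and $\Omega(d\sqrt L)$ |

## 2 Related Work

### 2.1 Path length and chasing

Following an equivalent path online is the hyperplane case of convex body chasing (Friedman & Linial, 1993). Antoniadis et al. (2016) obtained ratio $2^{O(d)}$ for affine requests. Bienkowski et al. (2019) obtained ratio 3 for lines, with a planar step proportional to the residual. Steiner-point methods give $O(\min\{d,\sqrt{d\log T}\})$ for arbitrary convex requests (Sellke, 2020; Argue et al., 2021), and Christianson (2026) proved a linear lower bound for such requests.

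These results measure the cost of not knowing the future. Our first lower bound holds with complete foresight, so it measures the cost of linearity itself. Theorem 1 uses the features in advance and therefore does not improve the online competitive ratio.

### 2.2 Entrywise bounds and oblivious routing

Boyd & Doyle (1987) showed that a time-invariant system of order $d$ has peak gain at most $2d+1$ times its root-mean-square gain. Lemma A.1 is a weighted, time-varying counterpart.

Schild et al. (2018) bounded the entrywise absolute value of a graph's transfer-current projection by $O(\log^2 n)$ in operator norm. Goranci et al. (2024) converted this into oblivious routing by reweighting and mixing electrical flows. We follow their passage from an average guarantee to a worst-case one, using Fan's inequality in place of multiplicative weights.

For pathwidth $k$, the best earlier size-independent bound we know for transport cost comes from the random tree embeddings of Lee & Sidiropoulos (2013). It is superexponential in $k$.

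### 2.3 Projection constants and online rounding

Our hard subspace is spanned by alternate levels of the Haar system. Dilworth et al. (2020) used the same subspace to study diamond graphs. We tensor it with a Hadamard eigenspace, apply the classical trace argument for projection constants, and encode the result in scalar regression rounds. The online upper bound combines dyadic lifetimes (Daniely et al., 2015), the ellipsoid update of Woodruff & Yasuda (2022), and Sellke's algorithm.

## 3 Problem Setup: Lifting Predictions to Paths

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_H^2=x^\top Hx$. For a path $u_{1:T}$, set $u_0=0$ and $\Delta u_t=u_t-u_{t-1}$. Its length from the origin is
$$\bar P(u)=\sum_{t=1}^T\|\Delta u_t\|=\|u_1\|+P_T(u).$$
For fixed features, the formula
$$\|p\|_{\mathrm{obs}}=\min\{\bar P(u):a_t^\top u_t=p_t\text{ for all }t\}$$
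defines a norm on $\mathbb R^T$. The quantity $P_T^{\mathrm{obs}}$ minimizes $P_T$ over equivalent paths in a ball of radius $D$ about the origin. Hence $\|p\|_{\mathrm{obs}}\le P_T^{\mathrm{obs}}+D$.

### 3.2 Protocol, objective, and modelling choices

A *lift* maps each $p\in\mathbb R^T$ to a path $v$ with $a_t^\top v_t=p_t$ for all $t$. It is *linear* if $v$ is linear in $p$ for fixed features. Its *ratio* is $\sup_{p\ne0}\bar P(v)/\|p\|_{\mathrm{obs}}$. We distinguish three levels of information, with $T$ known in each:

- An *offline* lift may use all features and all predictions.
- A *causal* lift computes $v_t$ from all features and $p_{1:t}$.
- An *online* lift computes $v_t$ from $a_{1:t}$ and $p_{1:t}$.

Let $\Lambda^{\mathrm{off}}\le\Lambda^{\mathrm{caus}}\le\Lambda^{\mathrm{on}}$ be the best ratios that linear lifts of each kind can guarantee over all sequences of $T$ features in $\mathbb R^d$.

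### 3.3 Standing assumptions

**Assumption 1 (Nonzero features).** *Every $a_t$ is nonzero.*

**Assumption 2 (Unconstrained output).** *The reference point is the origin, and a lift may output any path in $\mathbb R^d$.*

A zero feature imposes no constraint and can be deleted. We assume nothing about feature scale or excitation. The output path need not stay in the comparator's ball.

## 4 Algorithm: One Gaussian with a Feature-Dependent Noise Schedule

The algorithm is the Kalman filter for a random walk with increment covariances $Q_t$ and noiseless observations. This Gaussian model only defines the update. The actual predictions are arbitrary.

> **Algorithm 1** Kalman lift
>
> **Require:** matrices $Q_1,\dots,Q_T\succ0$
>
> $v_0\leftarrow0$; $\Sigma_0\leftarrow0$
>
> **for** $t=1,\dots,T$ **do**
>
> 1. $C_t\leftarrow\Sigma_{t-1}+Q_t$; $\ S_t\leftarrow a_t^\top C_ta_t$; $\ g_t\leftarrow C_ta_t/\sqrt{S_t}$
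> 2. observe $p_t$; $\ \epsilon_t\leftarrow(p_t-a_t^\top v_{t-1})/\sqrt{S_t}$
> 3. $v_t\leftarrow v_{t-1}+g_t\epsilon_t$; $\ \Sigma_t\leftarrow C_t-g_tg_t^\top$
>
> **end for**

Since $a_t^\top g_t=\sqrt{S_t}$, we have $a_t^\top v_t=p_t$. The gains do not depend on $p$, so this is a causal linear lift. Given the schedule, a round takes $O(d^2)$ time and working space. We obtain the schedule from a fixed-point theorem and do not give an efficient method for computing it.

## 5 Main results

We first bound the Kalman lift (§5.1) and extend the bound to other subspaces (§5.2). We then treat online features (§5.3) and give the lower bounds (§5.4). Throughout,
$$\kappa=\min\{2\pi d,\ \sqrt{2d\log(2eT)}\}.$$

### 5.1 A horizon-free ratio with one Gaussian

**Theorem 1 (Kalman lift).** *For every feature sequence there is a schedule such that Algorithm 1 satisfies, for all $p\in\mathbb R^T$,*
$$\|p\|_{\mathrm{obs}}\le\bar P(v)=\sum_{t=1}^T\|g_t\|\,|\epsilon_t|\le(\kappa+2)\|p\|_{\mathrm{obs}}. \tag{1}$$
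*The same schedule works for any number $k$ of outputs. Applied columnwise to the predictions $a_t^\top U_t$ of a path $U_t\in\mathbb R^{d\times k}$, it returns $V$ with $\sum_t\|\Delta V_t\|_F\le(\kappa+2)\sum_t\|\Delta U_t\|_F$.*

Thus observation-equivalent length is, up to a factor $O(d)$, a weighted $\ell_1$ norm of Kalman innovations. With $k$ outputs the parameter space has dimension $dk$, but the ratio remains $O(d)$.

### 5.2 Free starting points and bounded width

**Definition 1 (Width).** Let $\mathcal N$ be a subspace of $\mathbb R^{n_1}\times\dots\times\mathbb R^{n_T}$. Let $\mathcal N_{\le\tau}$ and $\mathcal N_{>\tau}$ consist of its vectors supported on the indicated blocks. It has *width at most $d$* if $\mathcal N_{\le\tau}\oplus\mathcal N_{>\tau}$ has codimension at most $d$ in $\mathcal N$ for every $\tau$.

**Theorem 2 (One least-squares problem for all inputs).** *If $\mathcal N$ has width at most $d$, there are $Q_t\succ0$ with the following property. For every $x$, the minimizer $z$ of $\sum_tz_t^\top Q_t^{-1}z_t$ over $x+\mathcal N$ satisfies*
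$$\sum_t\|z_t\|\le(2\kappa+2)\min_{x'\in x+\mathcal N}\sum_t\|x'_t\|.$$

**Corollary 1 (No additive term).** *Every feature sequence has an offline linear lift with $P_T(v)\le(2\kappa+2)P_T^{\mathrm{obs}}$ for all comparators and all radii $D$.*

**Corollary 2 (Pathwidth).** *Every graph of pathwidth $k$ with positive edge lengths has resistances whose electrical flow routes each feasible demand at no more than $4\pi k+2$ times its minimum transport cost. In particular, the transport-cost norm embeds linearly into $\ell_1$ with that distortion.*

### 5.3 Features revealed online

**Theorem 3 (Online linear lift).** *For $T\ge2$, $\Lambda^{\mathrm{on}}=O(d^{5/2}\log^3(dT))$.*

This lift is not a single Kalman filter. It writes the predictions as a telescoping sum of local estimates over dyadic intervals. A nonlinear chasing algorithm serves only basis vectors determined by the features, so the output remains linear in $p$.

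### 5.4 Optimality, and the value of knowing the features

**Theorem 4 (Lower bounds).** *There is an absolute constant $c>0$ such that, for $d\ge2$, $T\ge d^{18}$ and $L=\min\{d,\log T/\log d\}$,*
$$\Lambda^{\mathrm{off}}\ge c\sqrt{dL},\qquad\Lambda^{\mathrm{on}}\ge c\,d\sqrt L.$$
*The same bounds hold for nonlinear lifts $F$ if ratio is replaced by the least $\Lambda$ such that $\bar P(F(p)-F(p'))\le\Lambda\|p-p'\|_{\mathrm{obs}}$ for all $p,p'$.*

Theorems 1 and 4 answer our question:
$$\sup_T\Lambda^{\mathrm{off}}=\Theta(d),\qquad\sup_T\Lambda^{\mathrm{caus}}=\Theta(d).$$
Knowing future predictions therefore improves the worst-case ratio by at most a constant factor. Knowing future features matters more. Without them the ratio reaches $\Omega(d^{3/2})$, whereas Sellke's nonlinear rule has ratio $d$. Advance knowledge of the features cannot be removed from Theorem 1.

## 6 Worked Example

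We ran no experiments, but one instance can be solved exactly. Let $a_t=(\cos t\vartheta,\sin t\vartheta)$ with $0<\vartheta<\pi/2$, and put $s=\sin\vartheta$. The comparator is a fixed unit vector orthogonal to $a_1$, so $\|p\|_{\mathrm{obs}}\le1$.

Starting from an error of norm $x$, orthogonal projection moves by $sx$ and leaves error $x\cos\vartheta$. Its total length tends to $\cot(\vartheta/2)$, which is unbounded as $\vartheta\to0$.

Now take $Q_1=I/s$ and $Q_t=I$ for $t\ge2$. The nonzero eigenvalue of $\Sigma_t$ stays at $1/s$. Algorithm 1 moves by $sx\sqrt{2/(1+s)}$ and leaves error $x\sqrt{(1-s)/(1+s)}$. Its total length is at most
$$\big(\sqrt{1+s}+\sqrt{1-s}\big)/\sqrt2\le\sqrt2.$$

## 7 Conclusion

A single Gaussian recovers an observation-equivalent path within a factor $O(d)$ of the shortest one, and no linear rule does better in the worst case. Three questions remain open. At intermediate horizons our fixed-design bounds differ by $\sqrt{\log d}$. For online features, we determine neither the exponent of $d$ nor whether a polynomial bound holds uniformly in $T$. We also do not know how to compute the Kalman schedule efficiently.

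## AI USE STATEMENT

An AI model produced this manuscript, including its proofs. They have not been refereed or machine-checked.

## REPRODUCIBILITY STATEMENT

All results are proved in the appendices. Appendix B states the external theorems used.

## A Deferred Results Used in the Main Proof

**Lemma A.1 (Low-rank corners).** *Let $M=(M_{ts})_{t,s\le T}$ be a block matrix with $\|M\|\le1$. Suppose every corner $(M_{ts})_{s\le\tau<t}$ has rank at most $d$. Then, for nonnegative $\alpha,\beta\in\mathbb R^T$,*
$$\sum_{s<t}\alpha_t\beta_s\|M_{ts}\|_F\le\kappa\|\alpha\|\|\beta\|.$$

**Lemma A.2 (From average jumps to all jumps).** *Let the matrices $B_{ts}(Q)$ depend continuously on positive definite matrices $Q=(Q_1,\dots,Q_T)$. Suppose that, for some $C>0$,*
$$\sum_{s,t}\sqrt{\operatorname{tr}Q_s}\,\|B_{ts}(Q)Q_s^{1/2}\|_F\le C\quad\text{whenever }\sum_s\operatorname{tr}Q_s=1. \tag{2}$$
*Then some $Q$ satisfies $\sum_t\|B_{ts}(Q)X\|_F\le(C+1)\|X\|_F$ for every $s$ and every matrix $X$ of compatible height.*

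For the last lemma, fix $h\ge1$ and a power of two $m\ge1$. The Sylvester Hadamard matrix $\mathsf H$ of order $2m$ is symmetric, has trace zero, and satisfies $\mathsf H^2=2mI$. Let $E$ be its $m$-dimensional eigenspace for the eigenvalue $\sqrt{2m}$.

Consider the 4-ary tree with leaves $b\in[4]^h$. A node $\nu$ at level $j\ge1$ fixes $b_{j+1},\dots,b_h$ and has $4^j$ leaves. With $\chi=(1,1,-1,-1)$, put $\psi_\nu(b)=\chi(b_j)$ below $\nu$ and $\psi_\nu(b)=0$ elsewhere.

Let $\Omega=[4]^h\times[2m]$. Let $\mathcal B\subset\mathbb R^\Omega$ be the orthogonal family of vectors $\psi_\nu\otimes x$, where $x$ ranges over an orthonormal basis of $E$.

**Lemma A.3 (Approximate projections are large).** *If a linear map $\Pi:\mathbb R^\Omega\to\operatorname{span}\mathcal B$ satisfies $\langle\Pi f,f\rangle\ge\frac12\|f\|^2$ for all $f\in\mathcal B$, then $\|\Pi\|_{1\to1}\ge h\sqrt{2m}/6$.*

## B Auxiliary Facts

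**Hilbert's inequality.** For nonnegative $f,g\in L^2(0,\infty)$,
$$\iint\frac{f(x)g(y)}{x+y}\,dx\,dy\le\pi\|f\|_2\|g\|_2.$$

**Fan's inequality (Fan, 1972).** Let $\mathcal Q$ be a nonempty compact convex subset of a Euclidean space. If $\Phi:\mathcal Q^2\to\mathbb R$ is concave in its first argument and continuous in its second, then some $Q^*$ satisfies $\sup_Z\Phi(Z,Q^*)\le\sup_Q\Phi(Q,Q)$.

**Convex body chasing (Sellke, 2020, Theorem 1.1).** A deterministic online algorithm visits any sequence of at most $T$ nonempty closed convex sets in $\mathbb R^d$, in order. For $T\ge2$, its length is at most $\rho=O(\sqrt{d\log T})$ times that of the shortest such path from the same starting point.

**Rademacher's theorem.** A Lipschitz map between finite-dimensional normed spaces is differentiable almost everywhere.

## C Proofs for Section A

*Proof of Lemma A.1.* Normalize $\|\alpha\|=\|\beta\|=1$. Partition $[0,2]$ into consecutive intervals $A_1,B_1,A_2,B_2,\dots$ with $|A_t|=\alpha_t^2$ and $|B_s|=\beta_s^2$, ignoring empty ones. Define
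$$k(x,y)=\frac{\|M_{ts}\|_F}{\alpha_t\beta_s}\quad\text{for }x\in A_t,\ y\in B_s,\ s<t,$$
and $k=0$ elsewhere. The sum to be bounded equals $\iint k$, and $k$ is supported on $y<x$.

Fix $z$ in the interior of one of the intervals. The blocks meeting $\{y<z<x\}$ all lie in one corner: take $\tau=r-1$ if $z\in A_r$, and $\tau=r$ if $z\in B_r$. The singular value decomposition of this corner gives
$$M_{ts}=\sum_{i\le d}\sigma_i\,\xi_{i,t}\zeta_{i,s}^\top,\qquad 0\le\sigma_i\le1,\quad\sum_t\|\xi_{i,t}\|^2\le1,\quad\sum_s\|\zeta_{i,s}\|^2\le1.$$
Put $f_i=\|\xi_{i,t}\|/\alpha_t$ on $A_t$ for $t>\tau$, and $g_i=\|\zeta_{i,s}\|/\beta_s$ on $B_s$ for $s\le\tau$, with value zero elsewhere. These functions have $L^2$ norm at most one, and $k(x,y)\le\sum_if_i(x)g_i(y)$ for $y<z<x$. Hilbert's inequality and the Frobenius norm of the corner give, respectively,
$$\iint_{y<z<x}\frac{k(x,y)}{x-y}\le\pi d,\qquad\iint_{y<z<x}k(x,y)^2\le d.$$
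Integrate over $z\in[0,2]$. Each pair $y<x$ is counted on a set of length $x-y$, so
$$\iint k\le2\pi d,\qquad\iint(x-y)\,k^2\le2d. \tag{3}$$

The first inequality is the horizon-free bound. For the other bound, let $x\in A_t$ lie at distance $r$ from the left endpoint of $A_t$. Then $r\le x-y\le2$ on the support of $k$. Consequently
$$\iint_{\{k>0\}}\frac{dx\,dy}{x-y}\le\sum_t\int_0^{\alpha_t^2}\log\frac2r\,dr=\sum_t\alpha_t^2\log\frac{2e}{\alpha_t^2}\le\log(2eT).$$
Cauchy–Schwarz and the second inequality in (3) give $\iint k\le\sqrt{2d\log(2eT)}$. □

*Proof of Lemma A.2.* Let $n$ be the sum of the orders of the $Q_s$, and put $\eta=1/(n(C+1))$. The set
$$\mathcal Q=\Big\{Q:Q_s\succeq\eta I,\ \sum_s\operatorname{tr}Q_s=1\Big\}$$
is nonempty, compact and convex. Define
$$\Phi(Z,Q)=\sum_{s,t}\sqrt{\operatorname{tr}Z_s\cdot\operatorname{tr}\big(B_{ts}(Q)Z_sB_{ts}(Q)^\top\big)}.$$
Each summand is a geometric mean of two nonnegative linear functions of $Z$. It is therefore concave in $Z$, and it is nondecreasing in the semidefinite order. By (2) and Fan's inequality, some $Q^*$ has $\Phi(Z,Q^*)\le C$ for all $Z\in\mathcal Q$.

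Fix $s$ and $X$ with $\|X\|_F=1$. Take $Z_s=\eta I+(1-\eta n)XX^\top$, and let all other blocks be $\eta I$. Then
$$(1-\eta n)\sum_t\|B_{ts}(Q^*)X\|_F\le\Phi(Z,Q^*)\le C.$$
The claim follows because $1-\eta n=C/(C+1)$. □

*Proof of Lemma A.3.* Define a symmetric matrix $K$ on the leaves. Set $K_{bb}=-1/3$. For $b\ne b'$, set $K_{bb'}=\chi(b_j)\chi(b'_j)$, where $j$ is the largest index at which they differ. Since $\chi$ sums to zero, the sum of row $b$ over its own level-$j$ subtree is
$$-\tfrac13-\sum_{i=1}^j4^{i-1}=-4^j/3.$$
For $b$ below a level-$j$ node $\nu$, separate its own child of $\nu$ from the other three:
$$(K\psi_\nu)(b)=\chi(b_j)\big(-4^{j-1}/3+3\cdot4^{j-1}\big)=\tfrac23\,4^j\psi_\nu(b).$$
For every other $b$, the row is constant below $\nu$, so $(K\psi_\nu)(b)=0$.

Thus $\mathcal M=K\otimes\mathsf H$ is symmetric and has entries in $[-1,1]$. Each $f\in\mathcal B$ at level $j$ is an eigenvector with eigenvalue $\mu_f=\frac23 4^j\sqrt{2m}$, and there are $4^{h-j}m$ of them. The range of $\mathcal M\Pi$ lies in $\operatorname{span}\mathcal B$, so
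$$|\Omega|\,\|\Pi\|_{1\to1}\ge\operatorname{tr}(\mathcal M\Pi)=\sum_{f\in\mathcal B}\mu_f\frac{\langle\Pi f,f\rangle}{\|f\|^2}\ge\frac12\sum_f\mu_f=\frac{h\sqrt{2m}}6\,|\Omega|.\qquad\square$$

## D Proofs for Sections 5.1 and 5.2

*Proof of Theorem 1.* Fix a schedule with $\sum_s\operatorname{tr}Q_s=1$. When $p_t=a_t^\top u_t$, linearity gives $\epsilon_t=\sum_{s\le t}c_{ts}^\top\Delta u_s$, with coefficients continuous in $Q$. Put $c_{ts}=0$ for $s>t$, and define
$$M_{ts}=c_{ts}^\top Q_s^{1/2},\qquad B_{ts}=g_tc_{ts}^\top.$$
Then $\Delta v_t=\sum_sB_{ts}\Delta u_s$.

*The matrix $M$ is a contraction.* Temporarily let the increments be independent with laws $N(0,Q_s)$. By Gaussian conditioning and induction, the law of $u_t$ given $p_{1:t-1}$ is $N(v_{t-1},C_t)$. Hence the $\epsilon_t$ are independent standard normals. Their covariance is $MM^\top$, so $MM^\top=I$.

*Its corners have rank at most $d$.* The error $e_t=u_t-v_t$ obeys
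$$\epsilon_t=a_t^\top(e_{t-1}+\Delta u_t)/\sqrt{S_t},\qquad e_t=e_{t-1}+\Delta u_t-g_t\epsilon_t.$$
Increments up to time $\tau$ therefore affect later innovations only through $e_\tau\in\mathbb R^d$.

*Choosing the schedule.* Put $\alpha_t=\|g_t\|$ and $\beta_s=\sqrt{\operatorname{tr}Q_s}$, so that $\|\beta\|=1$. Taking traces in the covariance update gives $\|\alpha\|^2=1-\operatorname{tr}\Sigma_T\le1$. The left side of (2) equals $\sum_{s\le t}\alpha_t\beta_s\|M_{ts}\|_F$. Lemma A.1 bounds the terms with $s<t$ by $\kappa$. The diagonal terms total at most $\sum_t\alpha_t\beta_t\le1$, because the rows of $M$ are unit vectors.

Lemma A.2 now gives a schedule with $\sum_t\|B_{ts}X\|_F\le(\kappa+2)\|X\|_F$ for all $s$ and $X$. Take $X=\Delta U_s$ and sum over $s$ to obtain the multi-output bound. With one output, minimizing over $u$ gives the upper bound in (1). The lower bound holds because $v$ reproduces $p$. □

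*Proof of Theorem 2.* Regard $Q$ as a block-diagonal matrix of trace one. Let $M$ be the orthogonal projection onto $(Q^{-1/2}\mathcal N)^\perp$. The minimizer is $z=Bx$, where $B=Q^{1/2}MQ^{-1/2}$ is continuous in $Q$.

Block-diagonal scaling preserves width. For each $\tau$, the projection $I-M$ is therefore the sum of three projections: one supported on blocks $\le\tau$, one supported on blocks $>\tau$, and one of rank at most $d$. Hence every corner of $M$ has rank at most $d$.

With $\beta_s=\sqrt{\operatorname{tr}Q_s}$, the $(t,s)$ term in (2) is $\beta_s\|Q_t^{1/2}M_{ts}\|_F$. This is at most $\beta_s\beta_t\|M_{ts}\|_F$, and for $s=t$ it is also at most $\beta_t^2$. Lemma A.1 and the symmetry of $M$ give (2) with $C=2\kappa+1$.

By Lemma A.2, some $Q$ satisfies $\sum_t\|(Bx')_t\|\le(2\kappa+2)\sum_t\|x'_t\|$ for all $x'$. Finally, $Bx'=Bx$ whenever $x'\in x+\mathcal N$. □

*Proof of Corollary 1.* Let $\mathcal N$ consist of the increments $(\Delta n_t)_{t\ge2}$ of paths with $a_t^\top n_t=0$ for all $t$. After imposing the $d$ conditions $n_\tau=0$, such a path splits into two paths of the same kind, with increments on opposite sides of $\tau$. Thus $\mathcal N$ has width at most $d$.

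The increment sequences of paths reproducing $p$ form a coset of $\mathcal N$, which depends linearly on $p$. Theorem 2 selects a member linearly, with length at most $(2\kappa+2)P_T(u)$ for every equivalent $u$. Requiring $v_1\in\operatorname{span}\{a_t\}$ determines the path uniquely and linearly. □

*Proof of Corollary 2.* Take a path decomposition with bags of size at most $k+1$. Order the edges by the first bag containing both endpoints. At any cut in this order, the vertices incident to edges on both sides lie in one bag.

Restrict a circulation to the edges before the cut. Its net outflow is supported on that bag and sums to zero. At most $k$ linear conditions therefore make both restrictions circulations, so the circulation space has width at most $k$.

Apply Theorem 2 in the coordinates $x_e=\ell_ef_e$, where $\ell_e$ is length and $f_e$ is flow. Its minimizer is the electrical flow with resistances $\ell_e^2/Q_e$. The map from a demand to $(\ell_ef_e)_e$ is the required embedding. □

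## E Proofs for Section 5.3

*Proof of Theorem 3.* Round $T$ up to a power of two. Fix any path $u$ reproducing $p$, and write $P=\bar P(u)$ and $P_J=\sum_{t\in J}\|\Delta u_t\|$.

Let $\|\cdot\|_{s,t}$ be the norm $\|\cdot\|_{\mathrm{obs}}$ for the substream $a_s,\dots,a_t$, started at the origin. Put
$$N_{s,t}(x)=\|(a_r^\top x)_{r=s}^t\|_{s,t}.$$
This seminorm is at most $\|x\|$. Restricting a feasible path shows that it is monotone under inclusion of intervals.

*Local estimates.* Each interval $J=[s,e]$ in the dyadic tree over $[1,T]$ starts with $H_J=T^{-2}I$. At round $t\in J$, consider the functionals $\lambda\in\mathbb R^{[s,t]}$ of dual norm at most one for $\|\cdot\|_{s,t}$. Associate to each the vector $\theta=\sum_r\lambda_ra_r$, which has $\|\theta\|\le1$. While some such vector satisfies $\theta^\top H_J^{-1}\theta>1$, record $(\lambda,\theta)$ and add $\theta\theta^\top$ to $H_J$.

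Each addition at least doubles the determinant. After $i$ additions, $2^i\le(1+iT^2)^d$, so each interval makes at most $\ell=O(d\log(dT))$ additions in total. When the loop stops, duality gives
$$N_{s,t}(x)\le\|x\|_{H_J}\quad\text{for all }x. \tag{4}$$
All these choices depend only on the features seen so far.

Define $z_J=H_J^{-1}\sum_i\theta_i\lambda_i(p)$. The path $u_r-u_{s-1}$ shows that $\lambda_i(p)=\theta_i^\top u_{s-1}+\eta_i$ with $|\eta_i|\le P_J$. Hence
$$z_J-u_{s-1}=H_J^{-1}\Big(\sum_i\theta_i\eta_i-T^{-2}u_{s-1}\Big).$$
Since $H_J\succeq\sum_i\theta_i\theta_i^\top$ and $H_J\succeq T^{-2}I$, we obtain
$$\|z_J-u_{s-1}\|_{H_J}\le\sqrt\ell\,P_J+P/T. \tag{5}$$

*Lifting differences of estimates.* Let $J'$ be the parent of $J$. Give the root a formal parent on $[1,T]$ with $H=I$ and $z=0$, which also satisfies (4) and (5). Divide $J$ into at most $2\ell+1$ phases on which both $H_J$ and $H_{J'}$ are constant. On a phase, $\xi=z_J-z_{J'}$ is constant and known in the first round.

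Put $G=(H_J^{-1}+H_{J'}^{-1}+I)^{-1}$. Then
$$\|x\|_G^2=\min_{x_1+x_2+x_3=x}\big(\|x_1\|_{H_J}^2+\|x_2\|_{H_{J'}}^2+\|x_3\|^2\big).$$
By (4) and monotonicity, the seminorm $N$ of the phase is at most $\sqrt3\|\cdot\|_G$. The values of $u$ just before $J$ and $J'$ differ by at most $P_{J'}$, so (5) gives
$$\|\xi\|_G\le3\sqrt\ell\,P_{J'}+2P/T.$$

Choose a $G$-orthonormal basis $b_1,\dots,b_d$ and write $\xi=\sum_i\xi_ib_i$. During the phase, run Sellke's algorithm from the origin on the hyperplanes $\{x:a_t^\top x=a_t^\top b_i\}$, once for each $i$. The resulting paths $x^{(i)}$ depend only on the features and have length at most $\sqrt3\rho$.

Set $v_t^J=\sum_i\xi_ix_t^{(i)}$ on the phase, and $v^J_t=0$ outside $J$. Then $a_t^\top v_t^J=a_t^\top(z_J-z_{J'})$ on $J$. Including a return to the origin, the phase contributes length at most $2\rho\sqrt{3d}\,\|\xi\|_G$.

*Summing the levels.* Output
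$$v_t=\sum_{J\ni t}v_t^J+\frac{p_t-a_t^\top z_{\{t\}}}{\|a_t\|^2}\,a_t.$$
The predictions telescope to $p_t$, and the rule is online and linear in $p$. The last term has norm $N_{t,t}(u_t-z_{\{t\}})\le(1+\sqrt\ell)\|\Delta u_t\|+P/T$.

There are fewer than $2T$ intervals, and $\sum_JP_{J'}\le(2\log_2T+1)P$. Therefore
$$\bar P(v)=O(\rho\sqrt d\,\ell^{3/2}\log T)\,P=O(d^{5/2}\log^3(dT))\,P.\qquad\square$$

## F Proofs for Section 5.4

*Proof of Theorem 4.* Put
$$h=\min\{\lfloor d/2\rfloor,\lfloor\log T/(18\log d)\rfloor\}\ge L/36.$$
Let $m$ be the largest power of two with $hm\le d/2$, so $hm>d/4$. Take $n=1$ in the offline case and $n=\lfloor d/2\rfloor$ in the online case. We show that every linear lift has ratio $\Lambda\ge c'\sqrt{nhd}$ for an absolute $c'>0$. We may assume $\Lambda\le d^2$.

*Rounds and visits.* Use the notation of Lemma A.3, and set
$$\gamma=16d^3,\qquad R=\gamma^2,\qquad q_j=2m\cdot4^j,\qquad\delta_j=q_jR^j/\gamma.$$
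Write $n+hm\le d$ coordinates of a parameter as $v=(\zeta,\delta_1w_1,\dots,\delta_hw_h)$, with $\zeta\in\mathbb R^n$ and $w_j\in E$. For $\omega=(b,i)\in\Omega$, define
$$\phi_\omega(v)=\sum_j\chi(b_j)w_j(i).$$
A round of type $(\omega,l,\sigma)$, where $l\in[n]$ and $\sigma=\pm1$, has the feature given by
$$a^\top v=\sigma\sqrt n\,\zeta_l+\phi_\omega(v).$$
It satisfies $\|a\|^2\le n+\sum_j\delta_j^{-2}\le2n$.

A *visit* to $\omega$ has $n$ *charged* rounds and is defined as follows.

- Offline, it consists of $(\omega,1,+1)$ followed by $(\omega,1,-1)$. The second round is charged.
- Online, it consists of $(\omega,l,\sigma_l)$ for $l=1,\dots,n$, with fresh independent uniform signs. Every round is charged.

Expectations below are over these signs.

*The stream.* A *run* of a leaf $b$ visits $(b,1),\dots,(b,2m)$. A run of an internal node consists of $R$ *cycles*, each of which runs its four children once. The stream is one run of the root.

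Every index is visited $R^h$ times. The number of rounds is at most $4nm(4R)^h\le d^{18h}\le T$. Pad the stream with uncharged copies of its last round.

*Short equivalent paths.* For $f\in\mathbb R^\Omega$, let $p^f$ equal $f(\omega)$ in every round with index $\omega$. Keeping all $w_j=0$ and moving only $\zeta$ costs at most $4|f(\omega)|$ per visit. In the online case this path sets all $n$ coordinates of $\zeta$ at once, using hindsight. Thus, for every choice of signs,
$$\|p^f\|_{\mathrm{obs}}\le4R^h\|f\|_1. \tag{6}$$
If $f=\psi_\nu\otimes x\in\mathcal B$ has level $j$, we can instead set $w_j=x$ during the $R^{h-j}$ runs of $\nu$ and keep everything else zero. This gives
$$\|p^f\|_{\mathrm{obs}}\le2\delta_jR^{h-j}=2q_jR^h/\gamma. \tag{7}$$

*Residuals force movement.* Let $v$ be the lift of $p^f$. In a charged round put $r_t=f(\omega)-\phi_\omega(v_{t-1})$. The distance to the new hyperplane gives
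$$\|\Delta v_t\|\ge|r_t-\sigma\sqrt n\,\zeta_{l,t-1}|/\sqrt{2n}.$$
Offline, the preceding round forces $\zeta_{1,t-1}=r_t$, while $\sigma=-1$. Online, $\sigma$ is independent of $v_{t-1}$, and Jensen's inequality applies. In both cases,
$$\mathbb E\sum_{t\text{ charged}}|r_t|\le\sqrt{2n}\ \mathbb E\bar P(v). \tag{8}$$

*Extracting an approximate projection.* In a charged round, let $\tilde w_j$ be the value of $w_j$ just before the first charged round of the current level-$j$ cycle. Put $\tilde\phi_t=\sum_j\chi(b_j)\tilde w_j(i)$. Define $(\Pi f)(\omega)$ as the expected average of $\tilde\phi_t$ over the $nR^h$ charged rounds with index $\omega$. The map $\Pi$ is linear.

A cycle at a level-$j$ node $\nu$ has exactly $nR^{j-1}$ charged rounds for each of the $q_j$ indices below $\nu$. Its level-$j$ terms therefore contribute a multiple of $\psi_\nu\otimes\mathbb E\tilde w_j$ to $\Pi f$. Hence $\Pi f\in\operatorname{span}\mathcal B$.

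Within that cycle, $|w_j(i)-\tilde w_j(i)|$ is at most the length travelled during the cycle, divided by $\delta_j$. Summing over cycles and levels gives
$$\sum_{t\text{ charged}}|\phi_\omega(v_{t-1})-\tilde\phi_t|\le\sum_j\frac{nq_jR^{j-1}}{\delta_j}\bar P(v)=\frac{nh}\gamma\bar P(v)\le\tfrac12\bar P(v).$$
Together with (8), this yields
$$\|f-\Pi f\|_1\le\frac{2\,\mathbb E\bar P(v)}{\sqrt n\,R^h}\le\frac{2\Lambda\,\mathbb E\|p^f\|_{\mathrm{obs}}}{\sqrt n\,R^h}. \tag{9}$$

*Applying Lemma A.3.* For $f\in\mathcal B$ at level $j$, inequalities (7) and (9) give
$$\|f-\Pi f\|_1\le8m\Lambda\,4^j/\gamma\le4^j/2.$$
Since $\|f\|_\infty\le1$ and $\|f\|^2=4^j$, we have $\langle\Pi f,f\rangle\ge\|f\|^2/2$. For general $f$, inequalities (6) and (9) give $\|I-\Pi\|_{1\to1}\le8\Lambda/\sqrt n$. Lemma A.3 now implies
$$1+\frac{8\Lambda}{\sqrt n}\ge\frac{h\sqrt{2m}}6\ge\frac{\sqrt{hd}}9.$$
If $hd\ge324$, then $\Lambda\ge\sqrt{nhd}/144$. Otherwise $nhd$ is bounded by an absolute constant, and $\Lambda\ge1$ suffices. This proves both bounds for linear lifts.

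*Nonlinear lifts.* The construction uses finitely many feature sequences. If $F$ is $\Lambda$-Lipschitz for each of them, Rademacher's theorem gives a common point $p^0$ of differentiability. Differentiating $a_t^\top F(p)_t=p_t$ shows that $DF(p^0)$ is a linear lift, and its ratio is at most $\Lambda$. If $F$ is online, so is this derivative, because $p^0$ does not depend on the signs. The linear bounds therefore apply to it. □
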